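\documentclass[preprint,nofootinbib,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Zipf avalanches without fine tuning in a mean-field network with slowly recovering thresholds and inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Inhibitory depression and firing threshold adaptation have been proposed to bring an excitatory/inhibitory network to its directed percolation (DP) critical point. We determine what these rules do in a fully connected network of $N$ stochastic neurons without membrane memory. The rules act on population averages, thresholds recover no faster than synapses, and both recovery times tend to infinity before $N$ does. We prove that threshold adaptation removes the DP point. A different transition appears at a larger coupling $w_e$, where the mean avalanche size diverges as $\exp(b/\sqrt{w_e-w})$. On a set of parameters with nonempty interior, the network returns to this transition repeatedly, and in every stationary state the avalanche size $S$ obeys
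\[
\Prob(S\ge s)\asymp \frac{1}{s\log^3 s},\qquad 2\le s\le N/\log^9N .
\]
At strong coupling this holds throughout an explicit and sharp window of baseline inhibition. Durations have no power-law tail. As long as inhibition stays above the transition, the spike trains of any fixed neurons converge to independent Poisson processes. Scale-free sizes and asynchronous irregular firing therefore coexist without fine tuning, with size exponent $2$ instead of $3/2$.
\end{abstract}

\maketitle

Spontaneous cortical activity has two standard descriptions. In one, spikes come in avalanches whose sizes follow a power law, as in a critical branching process~\cite{Beggs}. In the other, excitation and inhibition (E/I) almost cancel, and firing is asynchronous and irregular (AI)~\cite{Van,Brunel}. Girardi-Schappo, Brochini, Costa, Carvalho and Kinouchi~\cite{GS} proposed a common origin for the two. Their network has a directed percolation (DP) critical point, which requires a particular coupling and a vanishing field. They assigned the first condition to depression of inhibitory synapses and the second to adaptation of firing thresholds. On the basis of simulations, they predicted that power-law avalanches emerge for long recovery times, with only gross tuning of the homeostatic parameters.

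This leaves two questions. (i) Do the two rules produce a stationary power law, over a range that grows with the network, without fine tuning? (ii) If so, is the DP point responsible for it, and is the firing still AI?

Earlier work on these questions uses simulations and mean-field approximations. Depressing synapses were introduced as a route to criticality in Ref.~\cite{LHG}. Bonachela, Mu\~noz and collaborators argued that such nonconservative systems only hover around a critical point, a behavior they named self-organized quasi-criticality~\cite{BM,BFTM}. The hovering is accompanied by system-wide bursts, or dragon kings~\cite{K19,Review}. Later studies with adaptive thresholds also interpret their avalanches through the DP point of the static network~\cite{GS21,Menesse,GML}. We know of no proof of an avalanche law for these two rules.

We answer both questions for the population-averaged rules, without membrane memory and in the limit of slow recovery. The answer to (i) is yes, in a parameter region that we specify. The DP point, however, is not the cause. Each spike raises the mean threshold by an amount of order $1/N$, which is also the order of one synaptic potential. Adaptation therefore acts inside every avalanche, however large the network and however slow the recovery. It replaces the DP point by a transition with an essential singularity. Inhibitory depression carries the network to this transition, and a dragon king sends it back. The power law is accumulated during the approach, when the firing is AI.

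We first define the model and state its phase diagram. We then control the finite-size noise, solve for a single avalanche, and show that dragon kings restore inhibition. Finally, we obtain the stationary avalanche law and the Poisson limit of the spike trains.

\section{The Model}

We use the network of Ref.~\cite{GS} with leakage parameter $\mu=0$, the case treated analytically there. It has $pN$ excitatory and $qN$ inhibitory neurons, with $p,q>0$ and $p+q=1$. Let $X_i[t]\in\{0,1\}$ indicate a spike of neuron $i$ at step $t$. Let $n^E_t$ and $n^I_t$ count the spikes in the two populations, and put $n_t=n^E_t+n^I_t$. The potentials are
\begin{equation}
V_i[t+1]=\Big[I+\frac JN\big(n^E_t-g_t\,n^I_t\big)\Big]\big(1-X_i[t]\big).
\end{equation}
Here $I>0$ is the external input, $J>0$ is the excitatory weight and $g_tJ$ is the inhibitory weight. Given the past, neurons fire independently at step $t+1$, with probabilities
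\begin{equation}
\big[\Gamma\,(V_i[t+1]-\theta_{t+1})\big]_0^1 .
\end{equation}
The constant $\Gamma>0$ is the gain, $\theta_t>0$ is the threshold, and $[y]_0^1=\min\{1,\max\{0,y\}\}$. In particular, no neuron fires twice in a row.

\section{Homeostatic mechanisms}

The threshold and the inhibition evolve by
\begin{align}
\theta_{t+1}&=\theta_t-\frac{\theta_t}{\tau_\theta}+u\,\theta_t\frac{n_t}{N},\label{theta}\\
g_{t+1}&=g_t+\frac{B-g_t}{\tau_W}-v\,g_t\frac{n^I_t}{qN},\label{g}
\end{align}
with $u,v\in(0,1)$ and $B>0$. In the notation of Ref.~\cite{GS}, $u=u_\theta$, $v=u_W$ and $B=A/J$. There the rules are written for single neurons and synapses, and they act on the network through their averages. Equations~\eqref{theta} and~\eqref{g} are the usual mean-field closure for those averages; see Eq.~(1) of Ref.~\cite{GML} for the threshold.

We let $\tau_\theta,\tau_W\to\infty$ at fixed $N$, with a fixed ratio $\nu=\tau_\theta/\tau_W\ge1$. The prediction of Ref.~\cite{GS} concerns $\nu=1$. A silent network stays silent while $\theta\ge I$. Once $\theta$ falls below $I$, a spike arrives within $O(\sqrt{\tau_\theta})$ steps, and the chance of two simultaneous first spikes tends to zero. In the limit, each avalanche thus starts at $\theta=I$ from one uniformly chosen neuron, and nothing recovers while it lasts. \emph{All results below concern this limit.}

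Number the steps of an avalanche from $t=0$, and let $g$ be its initial inhibition. Its duration $T$ is the first $t$ with $n_t=0$. Define
\[
S_t=\sum_{s\le t}n_s,\qquad \rho_t=\frac{n_t}N,\qquad x_t=\frac{S_t}N,
\]
\[
\Theta_t=\prod_{s<t}(1+u\rho_s),\qquad D_t=\prod_{s<t}\Big(1-\frac{v\,n^I_s}{qN}\Big).
\]
Then $\theta_t=I\Theta_t$ and $g_t=gD_t$. We write $S,x,\Theta,D$ for the final values, so $S$ is the avalanche size. No neuron can fire when $\theta\ge I+J$. Hence
\begin{equation}
1+ux\le\Theta\le(1+u)(1+J/I),\label{apriori}
\end{equation}
and $S$ is at most a constant times $N$.

The avalanche is followed by a pause of length $\log\Theta$, in units of $\tau_\theta$, during which $\theta$ returns to $I$. The next avalanche starts with inhibition
\begin{equation}
g'=B-\frac{B-gD}{\Theta^{\nu}}.\label{map}
\end{equation}
This defines a Markov chain on $[0,B]$. An avalanche has finitely many possible histories, whose probabilities are continuous in $g$, so the chain has a stationary law. We write $\Prob_g,\E_g$ for an avalanche started at $g$. We write $\Prob,\E$ when $g$ is drawn from an arbitrary stationary law $\pi$.

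\section{Control parameters and phase diagram}

Put
\[
a=\Gamma J,\qquad w=w(g)=a(p-qg),\qquad \kappa=\Gamma Iu,\qquad r=1+\sqrt\kappa .
\]
The static network has its DP point at $w=1$. The relevant coupling here is $w_e=r^2>1$. Three values of the inhibition will appear:
\begin{equation}
g_c=\frac pq-\frac1{qa},\qquad g_e=\frac pq-\frac{w_e}{qa},\qquad g_*=\frac{\nu u}{\nu u+v}\,B .
\end{equation}
The first is the DP point and the second is the new transition. The third is the level at which depression and recovery cancel during small avalanches. We assume throughout that $g_e>0$, which implies $a>\kappa$. Define the avalanche scale
\begin{equation}
m(g)=e^{\ell(g)},\qquad \ell(g)=\frac{b}{\sqrt{w_e-w(g)}},\qquad b=\frac{\pi r\log r}{\kappa^{1/4}}\label{m}
\end{equation}
for $g>g_e$, and $m=\ell=\infty$ for $g\le g_e$.

Positive constants $c,C$ may change from line to line. They may depend on the parameters, but not on $N$, $g$, $s$ or the stationary law. The symbol $\asymp$ means equality up to such constants, and $N$ is always large enough. The constant $c_0>0$ depends only on $\kappa$.

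\begin{theorem}[One avalanche]\label{T1}
For each fixed integer $k\ge1$, uniformly in $g\in[0,B]$,
\[
\E_gS^k\asymp\min\{m(g),N\}^k .
\]
If $g\le g_e$, then $\Prob_g(S>c_0N)\ge c$.
\end{theorem}

At the DP point all moments therefore stay bounded as $N\to\infty$. They diverge only at $g_e$, and they do so faster than any power of $1/(g-g_e)$.

\begin{theorem}[Stationary state]\label{T2}
The following statements hold for every stationary law.

\emph{(i)} If $g_*>g_e$, then $\E S^k\le C_k$ for every $k$.

\emph{(ii)} If $B\le g_e$, then $\Prob(S>c_0N)\ge c$.

\emph{(iii)} Suppose that one of these conditions holds:
\begin{itemize}
\item[\emph{(S)}] $\dfrac pq<B<\dfrac pq\Big(1+\dfrac v{\nu u}\Big)$, and $a$ is large enough given $p,u,v,\nu,B,\kappa$;
\item[\emph{(M)}] $g_e-\eta_0<g_*<g_e$, where $\eta_0>0$ depends only on $p,u,v,\nu,a,\kappa$.
\end{itemize}
Then
\begin{equation}
\Prob(S\ge s)\asymp\frac1{s\log^3s}\qquad\text{for }2\le s\le \frac N{\log^9N}.\label{zipf}
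\end{equation}
Moreover, $\Prob(S>c_0N)\asymp1/N$, and $\Prob(T\ge t)\le C_kt^{-k}+C/N$ for every $k$. Finally, for $y\ge0$ and $2\le s\le e^{-y}N/\log^9N$,
\begin{equation}
\Prob\big(|\ell(g)-\log s|>y\ \big|\ S\ge s\big)\le Ce^{-y}.\label{loc}
\end{equation}
\end{theorem}

Since $g_e\to p/q$ as $a\to\infty$, the theorem gives the whole strong-coupling phase diagram apart from its two boundaries. Below the window in (S) we are in case (ii), and above it in case (i). For $p=0.8$, $u=v$ and $\nu=1$, the window is $4<A/J<8$, whatever the input. Condition (M) shows that the boundary $g_*=g_e$ is also sharp at moderate coupling. The bounds on $a$ and $\eta_0$ in the proofs are locally uniform in the other parameters, so neither condition is a fine tuning.

By Eq.~\eqref{loc}, an avalanche of size at least $s$ typically starts at a distance of order $1/\log^2s$ from $g_e$. At $g_e$, the ratio of net to excitatory coupling is $w_e/(pa)$. At strong coupling, large avalanches thus start from tight E/I balance.

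\begin{theorem}[AI firing]\label{T3}
Start at a fixed $g^0\in(g_e,B]$ and measure time in units of $\tau_\theta$. Let
\[
\bar g(t)=g_*+(g^0-g_*)\,e^{-(\nu+v/u)t},
\]
and let $t_e\le\infty$ be the time at which $\bar g$ reaches $g_e$. On compact subintervals of $[0,t_e)$, as $N\to\infty$, the inhibition converges to $\bar g$ and the threshold to $I$, uniformly in probability. On the same intervals, the spike trains of any fixed number of neurons converge in law to independent Poisson processes of rate $1/u$.
\end{theorem}

The form of Eq.~\eqref{zipf} has a simple explanation. When $g_*<g_e$, the inhibition approaches $g_e$ at a nonzero speed per spike. The interval in which $s\le m(g)\le es$ has length of order $1/\log^3s$, so it receives that share of the spikes. These spikes come in groups of size about $s$. To prove the law, we must control the sizes uniformly up to the scale $N$, and show that the approach keeps restarting.

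\section{Finite-size fluctuations}

Let $d_t=n^I_t-qn_t$ be the excess of inhibitory spikes, and put $\chi=\sum_td_t/(qN)$. Write $w_t=w(gD_t)$. This sequence is nondecreasing, and
\begin{equation}
w\le w_t\le\min\{a,\ w+aBx_t\}.\label{wt}
\end{equation}
A neuron that was silent at step $t$ fires at the next step with probability
\begin{equation}
\varphi_{t+1}=\Big[w_t\rho_t-a(1+gD_t)\frac{d_t}N-\Gamma I(\Theta_{t+1}-1)\Big]_0^1\le a\rho_t .\label{phi}
\end{equation}
Thus $n_{t+1}=(N-n_t)\varphi_{t+1}+\beta_{t+1}$, where $\beta_{t+1}$ is conditionally a centered binomial variable of variance at most $aS_t$.

Let $\mathcal F_t$ be generated by all spike counts before step $t$ and by the total $n_t$. The two populations have the same firing probability, so $n^I_t$ is hypergeometric given $\mathcal F_t$. Computing its mean gives
\begin{equation}
d_t=-\alpha_td_{t-1}+\delta_t,\qquad \alpha_t=\frac{n_t}{N-n_{t-1}}\le\min\{1,\rho_t+\rho_{t-1}\},\label{d}
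\end{equation}
with $\delta_t$ conditionally centered. Here $n_{-1}=d_{-1}=0$ and $0/0=0$. Hoeffding's bound for sampling without replacement~\cite{Hoeffding} states that
\begin{equation}
\E_g[e^{y\delta_t}\mid\mathcal F_t]\le e^{y^2n_t/8}\qquad\text{for all real }y.\label{hoef}
\end{equation}

\begin{lemma}\label{L1}
There is an event $\Omega$ with $\Prob_g(\Omega^c)\le C\exp(-N^{1/10})$ on which $\max_t|d_t|\le N^{3/5}$ and $|\chi|\le CN^{-2/5}$. Also, $|\chi|\le Cx$ always, and $|\E_g\chi|\le CN^{-2/5}\E_gx$.
\end{lemma}

\begin{proof}
By Eqs.~\eqref{d} and~\eqref{hoef}, $\cosh(yd_t)e^{-y^2S_t/8}$ is a supermartingale with respect to the history through step $t$. The same holds with $\sum_{s\le t}\delta_s$ in place of $d_t$. Let $\Omega$ be the event that $|d_t|$ and $|\sum_{s\le t}\delta_s|$ never exceed $N^{3/5}$. Since $S\le CN$, the maximal inequality with $y=N^{-1/2}$ gives the bound on $\Prob_g(\Omega^c)$.

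Summing Eq.~\eqref{d} gives $|qN\chi-\sum_t\delta_t|\le2x\max_t|d_t|$. The other claims follow because $|d_t|\le n_t$, $\E_g\sum_t\delta_t=0$ and $1/N\le x\le C$.
\end{proof}

Call a step $t<T$ \emph{regular} if $|\delta_t|$ and $|\beta_{t+1}|$ are at most $S_t^{2/3}$. By Eq.~\eqref{hoef} and Bernstein's inequality,
\begin{equation}
\Prob_g(t\text{ is irregular}\mid\mathcal F_t)\le C\exp(-cS_t^{1/3}).\label{irr}
\end{equation}
We follow the avalanche through its growth ratios $\xi_t=S_t/S_{t-1}$, $t\ge1$. They are governed by the map
\[
f_w(\xi)=1+w-\kappa-\frac w\xi ,
\]
which is nondecreasing in $w$ for $\xi\ge1$ and increasing in $\xi$ for $w>0$.

\begin{lemma}\label{L2}
There is $M_0$ such that, on $\Omega$, every regular step with $M_0\le S_t\le N/w_e$ satisfies
\begin{align}
\xi_{t+1}&\ge f_{\min\{w,w_e\}}(\xi_t)-S_t^{-1/4}-2w_ex_t,\label{low}\\
\xi_{t+1}&\le f_w(\xi_t)+S_t^{-1/4}+aBx_t\qquad\text{if }n_{t+1}>0.\label{up}
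\end{align}
\end{lemma}

\begin{proof}
Equation~\eqref{d} gives $|d_t|\le S_t^{2/3}+x_tN^{3/5}\le 2S_t^{2/3}$. For large $M_0$, the terms $d_t$ and $\beta_{t+1}$ therefore change $n_{t+1}$ by at most $S_t^{3/4}$ in total. Since $x_t\le1$,
\[
\kappa S_t\le N\Gamma I(\Theta_{t+1}-1)\le\kappa S_t(1+x_t).
\]
If $n_{t+1}>0$, the lower cutoff in Eq.~\eqref{phi} is inactive. Then Eq.~\eqref{wt} gives
\[
n_{t+1}\le wn_t-\kappa S_t+aBx_tS_t+S_t^{3/4}.
\]
For the other direction, let $Z=\min\{w,w_e\}n_t-\kappa S_t(1+x_t)$. We have $Z\le w_eS_t\le N$, so the upper cutoff does not affect $Z$. Hence
\[
n_{t+1}\ge(1-\rho_t)Z-S_t^{3/4}\ge Z-w_ex_tS_t-S_t^{3/4}.
\]
Divide both bounds by $S_t$, and use $n_t/S_t=1-1/\xi_t$ and $\kappa<w_e$.
\end{proof}

\section{Growth of an avalanche}

At $w=w_e$ the map is tangent to the diagonal:
\begin{equation}
f_{w_e}(\xi)=\xi-\frac{(\xi-r)^2}{\xi}.\label{tangent}
\end{equation}
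For $w$ slightly below $w_e$, the growth ratio lingers near $r>1$, and the avalanche grows geometrically in the meantime.

Put $\lambda=(1+r)/2$ and $\gamma=(1-\lambda^{-1/8})/2$. Choose $\zeta\in(0,1)$ small and then $w_1<w_e$ close to $w_e$, so that $r-4\zeta>\lambda$ and
\[
|f_w'-1|\le\gamma\quad\text{on }[r-2\zeta,r+2\zeta],\qquad w_1\le w\le w_e .
\]
For such $w$, consider the decreasing orbit $h_0=r+\zeta$, $h_{j+1}=f_w(h_j)$. Let $K$ be the first $j$ with $h_j<r-\zeta$. At $w=w_e$ we have $K=\infty$. For $w<w_e$, and $w_1$ close enough to $w_e$, we claim that
\begin{equation}
\prod_{j<K}h_j\asymp m .\label{prod}
\end{equation}

To see this, write $1+w-\kappa=2\sqrt w\cos\omega$ with $\omega>0$ small, and set
\[
h(y)=\sqrt w\,\frac{\sin((y+1)\omega)}{\sin(y\omega)}=\sqrt w\,\big(\cos\omega+\sin\omega\cot(y\omega)\big).
\]
This function decreases on $(0,\pi/\omega)$ and satisfies $f_w(h(y))=h(y+1)$. Define $y_0$ and $y_1$ by $h(y_0)=r+\zeta$ and $h(y_1)=r-\zeta$. As $\omega\to0$, both $y_0$ and $\pi/\omega-y_1$ tend to $r/\zeta>4$. Since $y_1<y_0+K\le y_1+1$, the product telescopes to
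\[
w^{K/2}\,\frac{\sin((y_0+K)\omega)}{\sin(y_0\omega)}\asymp w^{\pi/(2\omega)}.
\]
Finally, $1-\cos\omega=[\kappa-(\sqrt w-1)^2]/(2\sqrt w)$ gives
\[
\omega=\frac{\kappa^{1/4}}{r}\sqrt{w_e-w}\,\big[1+O(w_e-w)\big].
\]
Hence $\pi\log w/(2\omega)=\ell+O(1)$, which proves Eq.~\eqref{prod}.

Next we build a barrier that absorbs the errors in Lemma~\ref{L2}. For a size $z$, let
\[
F(z)=z^{-1/8}-(z/N)^{1/2},\qquad G(z)=z^{-1/8}+(z/N)^{1/2},
\]
and let $\varepsilon(z)=z^{-1/4}+2w_ez/N$. Enlarge $M_0$ and choose $c_0\le1/w_e$, depending only on $\kappa$, so that
\[
\varepsilon\le\gamma G\quad\text{and}\quad G\le\frac{\zeta^2}{24r}\qquad\text{on }[M_0,c_0N].
\]
If $z$ lies in this interval and $z'\ge\lambda z$, then
\[
F(z)-F(z')\ge2\gamma G(z)\ge\gamma|F(z)|+\varepsilon(z).
\]
For $|h-r|\le\zeta$ it follows that
\begin{align}
f_w\big(h+F(z)\big)-\varepsilon(z)&\ge f_w(h)+F(z'),\label{b1}\\
f_w\big(h-F(z)\big)+\varepsilon(z)&\le f_w(h)-F(z').\label{b2}
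\end{align}
The same statements hold with $aB$ in place of $2w_e$ in $\varepsilon$, if $c_0$ is replaced by a smaller constant $c_0'$. Along any sequence in $[M_0,c_0N]$ whose successive ratios are at least $\lambda$, the sum of the values of $G$ is bounded. The corresponding products of $1\pm G$ are therefore $\asymp1$.

For an integer $M\ge M_0$, let $\mathcal E_M$ be the following event: the first spike is excitatory, $n_1=M$, every step $1\le t<T$ is regular, and $\Omega$ holds.

\begin{lemma}\label{L3}
\emph{(a)} For fixed $M$, $\Prob_g(\mathcal E_M)\ge c(M)>0$. If $w\ge w_1$, then $S\ge\min\{cMm,c_0N\}$ on $\mathcal E_M$, with $c$ independent of $M$. If also $cMm>c_0N$, then on $\mathcal E_M$ there is a first step $t_0$ with $S_{t_0}>c_0N$, and $\xi_t\ge\lambda$ for $1\le t\le t_0$.

\emph{(b)} There is a random variable $Q$ with $\E_gQ^k\le C_k$ for every $k$ such that, if $g>g_e$, then $S\le CQm$ on $\Omega$. If in addition $S\le c_0'N$, then $T\le Q+C+C\log S$.
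\end{lemma}

\begin{proof}
(a) After an excitatory first spike, $n_1$ is binomial with parameters $N-1$ and $(a-\kappa)/N$. It equals $M$ with probability bounded below. Since $S_t$ increases strictly until the avalanche ends, Eq.~\eqref{irr} bounds the conditional probability of a later irregular step by $C\sum_{j>M}\exp(-cj^{1/3})$. This is at most $1/2$ for large $M_0$. Together with Lemma~\ref{L1}, this proves the first claim.

Use the orbit $h_j$ for the coupling $\min\{w,w_e\}$. We show by induction that on $\mathcal E_M$
\[
\xi_t\ge\lambda,\qquad\xi_t\ge h_{t-1}+F(S_t),
\]
up to the first step at which $t=K$ or $S_t>c_0N$. This holds at $t=1$, since $\xi_1=M+1$. If it holds at $t<K$ with $S_t\le c_0N$, then Eq.~\eqref{low} gives $\xi_{t+1}\ge h_t-3G(S_t)>\lambda$. Equations~\eqref{low} and~\eqref{b1} then give $\xi_{t+1}\ge h_t+F(S_{t+1})$.

If the induction ends with $S_K\le c_0N$, multiplying the ratios and using Eq.~\eqref{prod} yields $S_K\ge cMm$. Both remaining claims follow.

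(b) Let $t_1-1$ be the last step before $T$ that is irregular or has $S_t<M_0$. Such a step exists because $S_0=1$. Put $Q=S_{t_1}$, so that $Q\ge t_1$. The conditional moments of $S_{t+1}/S_t$ are bounded. By Eq.~\eqref{irr} and the Cauchy--Schwarz inequality,
\[
\E_gQ^k\le C_k\sum_{j\ge1}j^k\Big(\mathbf 1_{j<M_0}+e^{-cj^{1/3}}\Big)\le C_k' .
\]
Let $\sigma$ be the last step with $n_\sigma>0$ and $S_{\sigma-1}\le c_0'N$. Either $S=S_\sigma$ or $S_\sigma>c_0'N$, so $S\le CS_\sigma$ in both cases. If $\sigma\le t_1$, both claims are immediate. Otherwise, Eq.~\eqref{up} applies for $t_1\le t<\sigma$. We may replace $w$ there by $\max\{w,w_1\}$, which changes $m$ by a bounded factor.

For $t_1<t\le\sigma$, Eq.~\eqref{up} gives $1<\xi_t\le3r$. For $t_1<t<\sigma$, Eq.~\eqref{tangent} then shows that
\begin{equation}
|\xi_t-r|\ge\zeta/2\quad\Longrightarrow\quad\xi_{t+1}\le\xi_t-\frac{\zeta^2}{24r}.\label{drop}
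\end{equation}
Let $t_2$ be the first step after $t_1$ with $\xi_t\le r+\zeta/2$. Let $t_3$ be the first step from $t_2$ on with $\xi_t\le r-\zeta/2$. Cap both at $\sigma$. By Eq.~\eqref{drop}, $t_2-t_1$ and $\sigma-t_3$ are bounded, so these two stretches multiply the size by a bounded factor.

For $t_2\le t_2+j<t_3$ we have $\xi_{t_2+j}\ge\lambda$. Induction with Eqs.~\eqref{up} and~\eqref{b2} gives
\[
\xi_{t_2+j}\le h_j-F(S_{t_2+j})\quad\text{and}\quad j<K .
\]
Indeed, at $j=K$ the first inequality would force $\xi_{t_2+j}\le r-\zeta/2$. By Eq.~\eqref{prod}, this middle stretch multiplies the size by at most $Cm$. It lasts at most $\log S/\log\lambda$ steps. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
The upper bound follows from Lemma~\ref{L3}(b), the bound $S\le CN$, and the bound on $\Prob_g(\Omega^c)$. For $w\ge w_1$, the other claims follow from Lemma~\ref{L3}(a) with $M=M_0$. For $w<w_1$, we have $m\le C$ and $S\ge1$.
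\end{proof}

\section{Depression and recovery of inhibition}

Let $\Delta=g'-g$. We have $\Theta^\nu-1=\nu ux+O(x^2)$ and $1-D=v(x+\chi)+O(x^2)$. Equation~\eqref{map} therefore gives
\begin{equation}
\Delta=(\nu u+v)(g_*-g)\,x-vg\chi+O(x^2),\qquad|\Delta|\le Cx .\label{drift}
\end{equation}
For large avalanches we use a one-sided bound. Since $\nu\ge1$,
\[
\Theta^\nu-1\ge\nu u\Big(x+u\sum_{s<t}\rho_s\rho_t\Big),\qquad 1-D\le v(x+\chi).
\]
Together with $\nu u(B-g_*)=vg_*$, this gives
\begin{align}
\Theta^\nu(g'-g_*)&=(g-g_*)D+(B-g_*)(\Theta^\nu-1)-g_*(1-D)\nonumber\\
&\ge(g-g_*)D-vg_*\chi+uvg_*\sum_{s<t}\rho_s\rho_t .\label{over}
\end{align}
The last term shows that a dragon king, followed by its long pause, can leave the inhibition above $g_*$. We first show that the inhibition is almost never much below $g_*$.

\begin{lemma}\label{L4}
For each $\eta>0$, $\pi(g<g_*-\eta)\le C\exp(-cN^{1/20})$.
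\end{lemma}

\begin{proof}
Let $z=g_*-g$, $z'=g_*-g'$ and $y=N^{1/20}$. By Eq.~\eqref{over}, $z'\le(z_++vg_*\chi)/\Theta^\nu$. By Eq.~\eqref{apriori}, $\Theta^{-\nu}\le1-cx$.

Suppose $z\ge\eta/2$. On $\Omega$ we have $z+vg_*\chi\ge\eta/4$, so $z'-z\le vg_*\chi-cx$. Since $|\chi|\le C\min\{x,N^{-2/5}\}$ on $\Omega$,
\[
e^{y(z'-z)}\le e^{yvg_*\chi-cx}\le1-c'x+yvg_*\chi .
\]
Take expectations, using Lemma~\ref{L1} and $x\ge1/N$. The event $\Omega^c$ contributes at most $e^{Cy}\Prob_g(\Omega^c)=o(1/N)$. Hence $\E_ge^{yz'}\le(1-c/N)e^{yz}$.

If $z<\eta/2$, the same bounds give $\E_ge^{yz'}\le3e^{y\eta/2}$. Stationarity now yields $\E[e^{yz};z\ge\eta/2]\le CNe^{y\eta/2}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Reset]\label{L5}
Assume \emph{(S)} or \emph{(M)}. There is $\eta>0$ such that, for every $c_1>0$,
\[
\Prob_g(g'\ge g_e+2\eta)\ge c\qquad\text{whenever }g\ge g_*-\eta\text{ and }m(g)>c_1N .
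\]
The constant $c>0$ may depend on $c_1$.
\end{lemma}

\begin{proof}
For large $N$ these $g$ have $w\ge w_1$. Choose $M$ large enough for the last claim of Lemma~\ref{L3}(a), and work on $\mathcal E_M$. Write $\rho=\rho_{t_0}$ and $\rho'=\rho_{t_0-1}$. Geometric growth gives $x_t\le\rho_t/(1-1/\lambda)$ for $1\le t\le t_0$. Equation~\eqref{phi} gives $\rho\le w_{t_0-1}\rho'+o(1)$ as $N\to\infty$. With $c_2=c_0(1-1/\lambda)$, we obtain
\begin{equation}
\rho\ge c_2,\qquad w_{t_0-1}\,\rho'\ge\frac{c_2}2,\qquad\rho'\ge\frac{c_2}{2a}.\label{two}
\end{equation}

\emph{Case} (M). We may assume $g_*\ge g_e/2$. Equations~\eqref{apriori}, \eqref{over} and~\eqref{two} give
\[
g'\ge g_*-\eta+c_3-o(1),
\]
where $c_3>0$ does not depend on $B$, $\eta$ or $c_1$. Take $\eta=\eta_0=\min\{c_3/5,g_e/2\}$.

\emph{Case} (S). In this case, constants other than $M_0$, $M$, $\eta$ and the final probability are independent of $a$. Choose $\bar\Theta$ with $B(1-1/\bar\Theta)>p/q$, and choose $\eta$ with $g_e+2\eta\le p/q$. By Eq.~\eqref{map}, it suffices to show that $\Theta\ge\bar\Theta$.

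Let $H=2+\Gamma I\bar\Theta$, and suppose that
\begin{equation}
w_{t_0}\,\rho\ge H,\qquad w_{t_0+1}(1-\rho)\ge H.\label{lock}
\end{equation}
Since $w_t$ is nondecreasing, Eq.~\eqref{phi} shows inductively that $\varphi_{t+1}=1$ for all $t\ge t_0$ with $\Theta_{t+1}\le\bar\Theta$. The activity then alternates between $\rho$ and $1-\rho$ until $\Theta_t$ exceeds $\bar\Theta$. It remains to arrange Eq.~\eqref{lock}.

Because $w>0$, we have
\[
w_{t+1}\ge ap(1-D_{t+1})\ge apv\,\big(\rho_t-o(1)\big).
\]
By Eq.~\eqref{two}, $w_{t_0}^2\ge w_{t_0-1}w_{t_0}\ge ca$ and $w_{t_0+1}\ge ca$. The first inequality in Eq.~\eqref{lock} thus holds for large $a$. Refractoriness gives $1-\rho\ge\rho'$, so the second can fail only if $\rho'\le C/a$. In that case Eqs.~\eqref{two} and~\eqref{wt} imply, for large $a$,
\begin{equation}
x_{t_0-1}\asymp1/a,\qquad w\ge w_{t_0-1}-aBx_{t_0-1}\ge c_4a .\label{bad}
\end{equation}
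This completes the proof if $w<c_4a$.

If $w\ge c_4a$, then $w>w_e$, so every $M\ge M_0$ is allowed. We choose $M$ to exclude Eq.~\eqref{bad}. Let $\Lambda_-<\Lambda_+$ be the roots of $\Lambda^2-(1+w-\kappa)\Lambda+w$. As $a\to\infty$, we have $\Lambda_-\to1$ and $\Lambda_+\asymp a$. Put $Y_t=S_t-\Lambda_-S_{t-1}$. Geometric growth gives $Y_t\asymp S_t$ for $1\le t\le t_0$.

Suppose Eq.~\eqref{bad} holds. For $1\le t\le t_0-2$ we have $0<\varphi_{t+1}<1$, because $\varphi_{t+1}=1$ would force $x_{t+1}\ge1$. The estimates in the proof of Lemma~\ref{L2} then give
\[
Y_{t+1}-\Lambda_+Y_t=n_{t+1}-wn_t+\kappa S_t=O\big(S_t^{3/4}+ax_tS_t\big).
\]
Thus $Y_{t+1}=\Lambda_+Y_t\,[1+O(S_t^{-1/4}+x_t)]$. The relative errors sum to $O(M_0^{-1/4}+1/a)$, which is small, so $S_{t_0-1}\asymp M\Lambda_+^{t_0-2}$. Equation~\eqref{bad} therefore requires
\[
aM\Lambda_+^{\,j}/N\in[1/C_5,C_5]\quad\text{for some integer }j,
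\]
with $C_5$ independent of $a$ and $M$.

For large $a$ we have $\Lambda_+>4C_5^2$. The real numbers $M$ that violate this requirement then include an interval $(y,4y)$ with $M_0\le y\le\Lambda_+M_0$. Choose an integer $M$ in that interval. It is bounded independently of $N$ and $g$, so $\Prob_g(\mathcal E_M)\ge c$, and Eq.~\eqref{lock} holds on $\mathcal E_M$.
\end{proof}

\section{Homeostatic avalanche statistics}

\begin{proof}[Proof of Theorem~\ref{T2}]
In case (i), choose $\eta$ with $g_*-\eta>g_e$. Then $m$ is bounded on $[g_*-\eta,B]$, and the claim follows from Theorem~\ref{T1} and Lemma~\ref{L4}. Case (ii) is immediate from Theorem~\ref{T1}.

In case (iii) we have $g_*<g_e$. By Eq.~\eqref{drift}, Lemma~\ref{L1} and Theorem~\ref{T1}, there is a small $c_1>0$ such that
\begin{equation}
\E_g\Delta\le-c\,\frac mN,\qquad\E_g\Delta^2\le C\,\frac{m^2}{N^2}\qquad\text{if }m(g)\le c_1N.\label{down}
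\end{equation}
Let $\mathcal D=\{g:m(g)>c_1N\}$, and take $\eta$ from Lemma~\ref{L5}. For large $N$, $\mathcal D\subset[0,g_e+\eta]$. We apply the stationarity identity $\E[\psi(g')-\psi(g)]=0$ to four functions $\psi$.

\emph{Step 1: the rate of dragon kings.} Let $\psi$ be $0$ below $g_e+\eta$, $1$ above $g_e+2\eta$, and linear in between. By Lemmas~\ref{L4} and~\ref{L5}, the positive part of $\psi(g')-\psi(g)$ has mean at least $c\,\pi(\mathcal D)-o(1/N)$. The negative part vanishes unless $g>g_e+\eta$, where $m$ is bounded, so its mean is at most $C/N$. Hence $\pi(\mathcal D)\le C/N$.

Taking $\psi(g)=g$ gives $c\,\E[m;\mathcal D^c]\le BN\pi(\mathcal D)$. Since $m\ge1$, we conclude that
\begin{equation}
\pi(\mathcal D)\asymp\frac1N,\qquad\E S\asymp\E\min\{m,N\}\le C.\label{rate}
\end{equation}
Markov's inequality gives $\Prob(S>c_0N)\le C/N$. Lemma~\ref{L3}(a), applied on $\mathcal D$, gives the matching lower bound. The bound on durations follows from Lemma~\ref{L3}(b) and Eq.~\eqref{rate}, because $Q$ and $\log S$ have bounded moments of all orders.

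\emph{Step 2: the upper bound.} Fix $2\le s\le N/\log^9N$ and put $L=\log s$. Define $\psi$ by $\psi(0)=0$ and
\[
\psi'(g)=\frac1s\,e^{-|\ell(g)-L|}.
\]
For $g>g_e$ we have $m\psi'=\min\{1,m^2/s^2\}$. By Eq.~\eqref{m}, $-d\ell/dg$ is a constant multiple of $\ell^3$. Therefore $\psi'$ has Lipschitz constant at most $CL^3/s$, and
\[
\psi(B)\le\frac Cs\int_{\ell(B)}^\infty e^{-|y-L|}\,\frac{dy}{y^3}\le\frac C{sL^3}.
\]

Let $\mathcal A=\{m\le N/\log^6N\}$. By Eq.~\eqref{rate},
\[
\E[m^2;\mathcal A]\le\frac{CN}{\log^6N},\qquad\pi(\mathcal A^c)\le\frac{C\log^6N}{N}\le\frac C{sL^3}.
\]
Taylor's formula and Eq.~\eqref{down} give
\[
\E[\psi(g')-\psi(g);\mathcal A]\le-\frac cN\,\E[m\psi';\mathcal A]+\frac{CL^3}{sN\log^6N}.
\]
Outside $\mathcal D$ we have $g>g_e>g_*$. By Eq.~\eqref{drift}, there is $c_6>0$ such that $\Delta\le CN^{-2/5}$ whenever $g\notin\mathcal D$, $x\le c_6$ and $\Omega$ holds. By Eq.~\eqref{rate}, the probability that one of these three conditions fails is at most $C/N$. Hence
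\[
\E[\psi(g')-\psi(g);\mathcal A^c]\le\frac CN\,\psi(B)+\frac{CN^{-2/5}}{s}\cdot\frac{\log^6N}{N}\le\frac C{NsL^3}.
\]
The two contributions add to zero, and $L\le\log N$. Thus $\E[m\psi';\mathcal A]\le C/(sL^3)$. Adding $\pi(\mathcal A^c)$, we get
\begin{equation}
\E\min\{1,m^2/s^2\}\le\frac C{sL^3}.\label{key}
\end{equation}
Theorem~\ref{T1} gives $\Prob_g(S\ge s)\le C\min\{1,m^2/s^2\}$, which proves the upper bound in Eq.~\eqref{zipf}.

\emph{Step 3: the lower bound.} By monotonicity in $s$, we may assume that $s$ exceeds a large constant. Let $\psi$ be $0$ where $m\ge es$, $1$ where $m\le s$, and linear in $g$ in between. Then $\psi=0$ on $\mathcal D$ and $\psi=1$ above $g_e+2\eta$. By Lemmas~\ref{L4} and~\ref{L5} and Eq.~\eqref{rate}, the positive part of $\psi(g')-\psi(g)$ has mean at least $c/N$. By stationarity, so does the negative part.

The intervals $\{s\le m\le es\}$ and $\{s/e\le m\le s\}$ have length $\asymp L^{-3}$. Starting points in these intervals contribute at most $CL^3(s/N)\,\pi(m\ge s/e)$ to the mean of the negative part. Starting points with $m>es$ contribute nothing. From a point with $m<s/e$, a decrease of $\psi$ requires $|\Delta|\ge cL^{-3}$. By Eqs.~\eqref{down} and~\eqref{rate}, such points contribute at most
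\[
\frac{CL^6}{N^2}\,\E[m^2;m<s]\le\frac{CL^6s}{N^2}\le\frac{C}{N\log^3N}.
\]
Consequently $\pi(m\ge s/e)\ge c/(sL^3)$. On this set $w\ge w_1$, and Lemma~\ref{L3}(a) with a fixed large $M$ gives $\Prob_g(S\ge s)\ge c$. This proves Eq.~\eqref{zipf}.

\emph{Step 4: localization.} Equation~\eqref{key}, applied at $se^y$, gives $\pi(m>se^y)\le Ce^{-y}/(sL^3)$. If $m<se^{-y}$, the third moment in Theorem~\ref{T1} gives $\Prob_g(S\ge s)\le Ce^{-y}m^2/s^2$. Average this with Eq.~\eqref{key}, add the two bounds, and divide by Eq.~\eqref{zipf}. This proves Eq.~\eqref{loc}.
\end{proof}

\section{Asynchronous irregular firing}

\begin{proof}[Proof of Theorem~\ref{T3}]
Fix $t'<t_e$ and $\eta>0$ with $\bar g\ge g_e+2\eta$ on $[0,t']$. Stop the chain when time exceeds $t'$ or when $g\le g_e+\eta$. In this proof, sums run over the avalanches before stopping.

Each pause lasts at least $c/N$, so there are at most $CN$ such avalanches. Theorem~\ref{T1} gives $\E_gx^2\le C/N^2$ for each of them. Hence $\sum x^2\to0$ in mean. In particular, the threshold stays within $o(1)$ of $I$, and the inhibition varies by $o(1)$ during each avalanche and its pause.

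The partial sums of $\chi$ have drift $O(N^{-2/5})$ by Lemma~\ref{L1}, and their martingale part has variance $O(1/N)$. By Doob's inequality they tend to zero uniformly, in probability. Each pause lasts $\log\Theta=ux+O(x^2)$. Summing Eq.~\eqref{drift} therefore gives
\[
g(t)=g^0+(\nu+v/u)\int_0^t\big(g_*-g(y)\big)\,dy+o(1)
\]
uniformly up to the stopping time. By Gronwall's inequality $g\to\bar g$, and the probability of stopping before $t'$ tends to zero. The same estimates show that the number of spikes per neuron up to time $t$ is $t/u+o(1)$ in each population.

Now tag finitely many neurons and condition on all the population counts, which determine the times of the avalanches. At each step, the firing neurons of each population form a uniform subset of its nonrefractory neurons. These choices are independent for different avalanches. By symmetry, a tagged neuron has conditional mean spike count $t/u+o(1)$ up to time $t$.

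An avalanche contains two or more tagged spikes with probability $O(x^2)$. This is trivial if $x>\min\{p,q\}/2$. Otherwise, a given neuron fires at step $t$ with conditional probability at most $C\rho_t$, and we sum over pairs of steps and neurons. Since $\sum x^2\to0$, the law of rare events for independent trials gives independent Poisson limits of rate $1/u$.
\end{proof}

In case (iii), Eq.~\eqref{rate} shows that $\limsup_N\pi(g\le g_e+\eta)\to0$ as $\eta\to0$. Hence, as $N\to\infty$, the avalanches that make up the law~\eqref{zipf} at any fixed $s$ belong to the AI epochs described by Theorem~\ref{T3}.

\section{Discussion}

Several ideas used here have a history. Sornette proposed sweeping a parameter toward an instability as a source of power laws~\cite{Sornette}. For an ordinary branching instability it gives the exponent $5/2$ of fiber bundles~\cite{HH}. Avalanche recursions that are second order in time appear in the theory of stress overshoots of Schwarz and Fisher~\cite{SF}. The passage time through a tangency is that of Pomeau and Manneville~\cite{PM}, and essential singularities like Eq.~\eqref{m} are known in growing random graphs~\cite{CHKNS}. What we add is that threshold adaptation creates such a transition for avalanches, that the two rules sweep toward it recurrently, and that the outcome is Eq.~\eqref{zipf}. Neither the exponent nor the power of the logarithm depends on the parameters.

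The simulations of Ref.~\cite{GS} use $B=7.35$, $u=v=0.1$, $\nu=1$ and $a=10$. These values give $g_*=3.675>g_c=3.5>g_e$, which is case (i). For the averaged rules, slow recovery at those values therefore gives bounded moments and no power law. At $I=1$ we have $g_e\approx3.13$, and the Zipf regime begins when $B$ drops below $2g_e\approx6.27$. The simulations themselves have recovery times of $100$ steps, which our theorems do not cover. Reference~\cite{GML} reports that DP scaling returns with slower threshold recovery, within a limited range of sizes. In our setting, Theorem~\ref{T1} shows that avalanches at the DP point stay bounded in moments unless $\kappa$ also tends to zero.

The state in case (iii) is not critical in the DP sense, since its durations have no power-law tail. Its dragon kings are a fraction of order $1/N$ of the avalanches, but they carry a positive fraction of the spikes. The AI statement concerns the epochs between them.

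We have not treated finite recovery times, membrane memory, or individual thresholds and weights. The ratio $\nu<1$ is excluded because Eq.~\eqref{over} can then fail. At moderate coupling, the region $g_*\le g_e-\eta_0$, $B>g_e$ remains open. The proof of Theorem~\ref{T2}(iii) applies there wherever the conclusion of Lemma~\ref{L5} can be verified.

\section{Concluding remarks}

In the slowly recovering mean-field network, inhibitory depression and threshold adaptation produce scale-free avalanche sizes and AI firing under either of the open conditions (S) and (M). This confirms the proposal of Ref.~\cite{GS} that the two phenomena can share a homeostatic origin, but through a different mechanism. Adaptation removes the DP point, and the avalanches follow Zipf's law with a $\log^{-3}$ correction, up to a logarithmic factor of the size of the network.

\begin{thebibliography}{99}

\bibitem{Beggs} J. M. Beggs and D. Plenz, J. Neurosci. \textbf{23}, 11167 (2003).

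\bibitem{Van} C. van Vreeswijk and H. Sompolinsky, Science \textbf{274}, 1724 (1996).

\bibitem{Brunel} N. Brunel, J. Comput. Neurosci. \textbf{8}, 183 (2000).

\bibitem{GS} M. Girardi-Schappo, L. Brochini, A. A. Costa, T. T. A. Carvalho, and O. Kinouchi, Phys. Rev. Research \textbf{2}, 012042 (2020); arXiv:2002.09117.

\bibitem{LHG} A. Levina, J. M. Herrmann, and T. Geisel, Nat. Phys. \textbf{3}, 857 (2007).

\bibitem{BM} J. A. Bonachela and M. A. Mu\~noz, J. Stat. Mech. P09009 (2009).

\bibitem{BFTM} J. A. Bonachela, S. de Franciscis, J. J. Torres, and M. A. Mu\~noz, J. Stat. Mech. P02015 (2010).

\bibitem{K19} O. Kinouchi, L. Brochini, A. A. Costa, J. G. F. Campos, and M. Copelli, Sci. Rep. \textbf{9}, 3874 (2019); arXiv:1803.05537.

\bibitem{Review} O. Kinouchi, R. Pazzini, and M. Copelli, \emph{Mechanisms of self-organized quasicriticality in neuronal network models}, Front. Phys. \textbf{8} (2020); arXiv:2010.10622.

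\bibitem{GS21} M. Girardi-Schappo \emph{et al.}, \emph{A unified theory of E/I synaptic balance, quasicritical neuronal avalanches and asynchronous irregular spiking}, J. Phys. Complex. \textbf{2}, 045001 (2021).

\bibitem{Menesse} G. Menesse, B. Marin, M. Girardi-Schappo, and O. Kinouchi, Chaos Solitons Fractals \textbf{156}, 111877 (2022).

\bibitem{GML} M. Girardi-Schappo, L. Maler, and A. Longtin, \emph{Optimal rate-variance coding due to firing threshold adaptation near criticality}, arXiv:2509.04106.

\bibitem{Hoeffding} W. Hoeffding, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).

\bibitem{Sornette} D. Sornette, J. Phys. I France \textbf{4}, 209 (1994).

\bibitem{HH} P. C. Hemmer and A. Hansen, J. Appl. Mech. \textbf{59}, 909 (1992).

\bibitem{SF} J. M. Schwarz and D. S. Fisher, Phys. Rev. Lett. \textbf{87}, 096107 (2001); arXiv:cond-mat/0012246.

\bibitem{PM} Y. Pomeau and P. Manneville, Commun. Math. Phys. \textbf{74}, 189 (1980).

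\bibitem{CHKNS} D. S. Callaway, J. E. Hopcroft, J. M. Kleinberg, M. E. J. Newman, and S. H. Strogatz, Phys. Rev. E \textbf{64}, 041902 (2001).

\end{thebibliography}

\end{document}
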